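\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\def\cD{{\mathcal D}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cH{{\mathcal H}}
\def\cO{{\mathcal O}}\def\cP{{\mathcal P}}\def\cR{{\mathcal R}}\def\cV{{\mathcal V}}
\def\B{\mathbb{B}}\def\E{\mathbb{E}}\def\HH{\mathbb{H}}\def\R{\mathbb{R}}
\def\T{\mathbb{T}}\def\U{\mathbb{U}}\def\Z{\mathbb{Z}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\eps}{\epsilon}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}

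\title{Universality of Monotone Potential Mean-Field Games\\ with Irreversible Hamiltonians at Every Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study discounted infinite-horizon mean-field games on the torus whose coupling is both potential and strictly Lasry--Lions monotone. Fix any positive discount rate and noise level. Fix also a smooth Hamiltonian whose Hessian in $p$ is bounded and uniformly positive, and which is not of the reversible form $\frac\gamma2|p|^2+\nabla V(x)\cdot p+H(x,0)$. We prove that every smooth inward-pointing vector field on a finite-dimensional ball gives the complete long-run dynamics of such a game. After time is slowed by a constant factor, its orbits are realized exactly by equilibria, and the equilibrium from any initial distribution approaches one of them exponentially fast. The coupling depends on these data and can have any prescribed finite spatial regularity. In particular, limit cycles, chaos, and divergent time averages all occur. The condition on the form of the Hamiltonian is necessary, since in the reversible case H\"ofer's Lyapunov functional forces convergence.
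\end{abstract}

\section{Introduction}

Mean-field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe the Nash equilibria of a continuum of small players. Two hypotheses organize much of the theory. Monotonicity of the interaction makes the equilibrium unique, and a potential structure ties it to the problem of a central planner. For discounted potential games with control cost $\frac12|\alpha|^2$, H\"ofer \cite{Hofer} recently found a Lyapunov functional which shows that all limit points of an equilibrium are stationary. If the game is also monotone, all equilibria converge to the same distribution. In this paper we ask how much these two hypotheses say about the long run when the control cost is a different one.

We first describe the model. Let $\rho>0$ and $\nu>0$. Facing a flow $(\mu_t)_{t\ge0}$ of probability measures on $\T^d=(\R/2\pi\Z)^d$, a player minimizes
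$$
\E\Big[\int_0^\infty e^{-\rho t}\big(L(X_t,\alpha_t)+f(X_t,\mu_t)\big)\,\dt\Big],\qquad \d X_t=\alpha_t\,\dt+\sqrt{2\nu}\,\d W_t .
$$
With $H(x,p)=\sup_\alpha\{-\alpha\cdot p-L(x,\alpha)\}$, the equilibrium conditions are
\begin{equation}\label{eq:MFG}\tag{MFG$_\rho$}
\left\{
\begin{aligned}
&-\partial_tu+\rho u-\nu\Delta u+H(x,\nabla u)=f(x,\mu_t),\\
&\partial_t\mu-\nu\Delta\mu-\nabla\cdot\big(\mu H_p(x,\nabla u)\big)=0,\qquad\mu_0\text{ given}.
\end{aligned}
\right.
\end{equation}
An \emph{equilibrium} is a weakly continuous flow $(\mu_t)_{t\geq0}$ that solves this system together with some $u\in C^{1,2}([0,\infty)\times\T^d)$ for which $u$ and $\nabla u$ are bounded. It is \emph{stationary} if it is constant in time.

Let $\HH^r$ be the Sobolev space of order $r$ of mean-zero distributions on $\T^d$, with norm $|\cdot|_r$, and let $\U$ be the uniform distribution. For an integer $k>d/2+3$, a \emph{potential of class $k$} is a $C^\infty$ function $\cF$ on the affine space $\U+\HH^{-k}\supset\cP(\T^d)$. Its coupling is $f(\cdot,\mu):=D\cF(\mu)\in\HH^k$. We call $\cF$ \emph{strongly convex} if, for some $c>0$,
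\begin{equation}\label{eq:monotone}
\int_{\T^d}\big(f(x,\mu)-f(x,\mu')\big)\,(\mu-\mu')(\d x)\ge c\,|\mu-\mu'|_{-k}^2,\qquad\mu,\mu'\in\cP(\T^d).
\end{equation}
This is a strict form of Lasry--Lions monotonicity. Our question is the following:
\begin{equation}\label{eq:question}
\text{Given $H$, $\rho$, and $\nu$, which long-run dynamics can a strongly convex potential produce?}
\end{equation}

We call $H$ \emph{reversible} if there are $\gamma>0$ and $V\in C^\infty(\T^d)$ such that
\begin{equation}\label{eq:reversible}
H(x,p)=\frac\gamma2|p|^2+\nabla V(x)\cdot p+H(x,0),
\end{equation}
and \emph{irreversible} otherwise. A Hamiltonian $H(p)$ is irreversible unless it equals $\frac\gamma2|p|^2$ up to a constant. Examples are $\frac12|p|^2+\eta\sqrt{1+|p|^2}$ for any $\eta>0$, and $\frac12p_1^2+p_2^2$ for $d=2$. For reversible $H$, a change of variables reduces \eqref{eq:MFG} to the system of \cite{Hofer}, and the answer to \eqref{eq:question} is convergence to a point, see Proposition \ref{prop:reversible}. In all other cases, any finite-dimensional dynamics can occur.

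\begin{Thm}[Main result]\label{thm:main}
Let $H$ be irreversible and satisfy Assumption \ref{asm:H} below. Let $\rho,\nu>0$, $d,n\ge1$, and the integer $k>d/2+3$ be arbitrary. Let $Y$ be a smooth vector field on the closed unit ball $\B\subset\R^n$ with $y\cdot Y(y)<0$ for $|y|=1$, and let $(\varphi_t)_{t\ge0}$ be its flow.

Then there are a strongly convex potential $\cF$ of class $k$, constants $\eps,c>0$, and a smooth embedding $y\mapsto\mu^y$ of $\B$ into the smooth positive probability densities with the following properties.
\begin{enumerate}[(i)]
\item For every $y\in\B$, the equilibrium starting from $\mu^y$ is $t\mapsto\mu^{\varphi_{\eps t}(y)}$.
\item For every equilibrium $(\mu_t)_{t\geq0}$, with any initial condition in $\cP(\T^d)$, there are $y\in\B$ and $t_0,C\ge0$ such that
$$
\d_\BL\big(\mu_{t_0+t},\mu^{\varphi_{\eps t}(y)}\big)\le Ce^{-ct},\qquad t\ge0 .
$$
\end{enumerate}
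\end{Thm}

Part (i) realizes the flow exactly, and part (ii) says that the game has no other long-run behavior. Thus the limit sets of equilibria are precisely the images of the limit sets of $Y$. The potential depends on $H$, $\rho$, $\nu$, $k$, and $Y$. The time scale $\eps$ is small and is not prescribed.

\begin{Cor}\label{cor:examples}
Let $H$, $\rho$, $\nu$, and $k$ be as in Theorem \ref{thm:main}. Each of the following occurs for some strongly convex potential of class $k$.
\begin{enumerate}[(i)]
\item The stationary equilibrium is unique, but there are equilibria starting arbitrarily close to it that approach a non-constant periodic equilibrium.
\item The set of stationary equilibria is homeomorphic to a prescribed non-empty compact subset of $\R^n$.
\item On some invariant set, the equilibrium flow is smoothly conjugate, up to a constant time change, to a prescribed smooth flow on a closed manifold. In particular, it can have positive topological entropy.
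\item For some equilibrium, $\frac1T\int_0^T\mu_t\,\dt$ has no weak limit as $T\uparrow\infty$.
\end{enumerate}
\end{Cor}

The proof starts from the invariant density $m$ of the drift $-H_p(x,\nabla u)$. For reversible $H$ it is proportional to $e^{-(\gamma u+V)/\nu}$, the relation behind the variable $u+\nu\log m$ in \cite{Hofer}. Raising $u$ in a region then pushes mass out of that region. For irreversible $H$ we show that the response of $m$ to $u$ can be nonlocal, and we amplify this effect by adding narrow, deep wells to $u$. This produces arbitrarily many directions in which mass moves \emph{toward} higher values of $u$, strongly enough to offset any given discount rate. These directions carry a plane of stationary equilibria of a linearized convex game. We bend this plane, using the Nash--Moser theorem, so that it carries the flow of $Y$. A duality estimate for the full system then shows that every equilibrium is captured.

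For monotone couplings and general Hamiltonians, Cardaliaguet and Porretta \cite{CP} prove exponential convergence of discounted equilibria when $\rho$ is below a threshold that depends on the data. Cirant and Porretta \cite{CiP} treat mildly non-monotone local couplings. By Theorem \ref{thm:main}, for irreversible $H$ no such threshold is uniform in the coupling. In undiscounted non-monotone games, periodic solutions were constructed by Cirant \cite{Cirant} and Cirant and Nurbekyan \cite{CN}, and Masoero \cite{Masoero} showed that optimal flows of potential games need not approach stationary ones.

The closest antecedents of Theorem \ref{thm:main} are in growth theory. Boldrin and Montrucchio \cite{BM} showed that any smooth map is the optimal policy of some concave problem with sufficiently heavy discounting; see Sorger \cite{Sorger} for continuous time. We borrow their device of choosing the value function first and reading off the cost. In those works the whole running cost is designed and the discount rate is adapted to the dynamics. Here the control cost and the discount rate are given, only the potential is free, and the remaining infinitely many directions must be controlled as well. The role of asymmetric stock--flow terms in creating cycles goes back to Magill \cite{Magill}, and inequality \eqref{eq:response} below is a failure of the type of curvature condition used by Rockafellar \cite{Rock}. That occupation probabilities depend nonlocally on the dynamics in the absence of detailed balance was stressed by Landauer \cite{Landauer}. Realization theorems for other equations are due to Pol\'a\v cik \cite{Polacik} and Tao \cite{Tao}, among others.

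\vspace{1em}
The following assumption is in force in the whole paper.

\begin{Asm}\label{asm:H}
$H\in C^\infty(\T^d\times\R^d)$, and $c_0I\le H_{pp}\le c_0^{-1}I$ for some $c_0>0$.
\end{Asm}

For a potential of class $k$, equilibria exist from every $\mu_0$ by the usual fixed-point argument, as in \cite{LL,CP}. Indeed, the maximum principle bounds $u$, and since $H$ grows at most quadratically, the estimates of \cite[Chapter V]{LSU} bound $\nabla u$. Under \eqref{eq:monotone} the equilibrium is unique. To see this, take two solutions with the same $\mu_0$. By convexity of $H$, the function $e^{-\rho t}\int(u-u')\,\d(\mu_t-\mu_t')$ has derivative at most $-ce^{-\rho t}|\mu_t-\mu'_t|_{-k}^2$, and it vanishes at $t=0$ and at infinity.

\vspace{1em}
{\bf Structure.} Section \ref{sec:response} studies the response of invariant densities, and Section \ref{sec:construction} constructs the potential. Theorem \ref{thm:main} is proved in Section \ref{sec:long-time}. Section \ref{sec:applications} contains Corollary \ref{cor:examples} and the reversible case. Two proofs are deferred to Appendices \ref{app:1d} and \ref{app:NM}.

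\vspace{1em}
{\bf Notation.} We use $|h|_r:=\|(-\Delta)^{r/2}h\|_{L^2}$ and write $\la\cdot,\cdot\ra$ for the pairing of functions and distributions. The dual of $\HH^{-r}$ is $\HH^r$, which we also regard as a space of functions modulo constants. The symbol $D$ denotes the Fr\'echet derivative, and $\d_\BL$ is the bounded Lipschitz distance. Mollifying test functions gives
\begin{equation}\label{eq:BL}
\d_\BL(\mu,\mu')\le C|\mu-\mu'|_{-k}^{1/k},\qquad\mu,\mu'\in\cP(\T^d).
\end{equation}

\section{Response of invariant densities}\label{sec:response}

For $u\in C^\infty(\T^d)$ set
$$
b:=H_p(x,\nabla u),\qquad a:=H_{pp}(x,\nabla u),\qquad\cG\psi:=\nu\Delta\psi-b\cdot\nabla\psi,\qquad\cG^*h:=\nu\Delta h+\nabla\cdot(bh).
$$
The kernel of $\cG^*$ is spanned by a smooth positive probability density $m$. We call $(u,m)$ an \emph{invariant pair} and define
$$
A\psi:=\nabla\cdot(ma\nabla\psi),\qquad\|\psi\|_A^2:=\int_{\T^d}m\,a\nabla\psi\cdot\nabla\psi\,\d x .
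$$
Both $\cG^*$ and $A$ are isomorphisms from $\HH^{r+2}$ to $\HH^r$. When $u$ is perturbed in the direction $\psi$, the first variation of $m$ is the mean-zero solution $h_\psi$ of
\begin{equation}\label{eq:linear-response}
\cG^*h_\psi+A\psi=0 .
\end{equation}
Bars and subscripts on these objects indicate the pair to which they belong. The aim of this section is the following result.

\begin{Prop}[Positive response]\label{prop:response}
Let $H$ be irreversible, $\rho>0$, and $N\ge2$. There are an invariant pair and an $(N-1)$-dimensional space of smooth functions whose non-zero elements satisfy
\begin{equation}\label{eq:response}
\rho\,\la\psi,h_\psi\ra>\|\psi\|_A^2 .
\end{equation}
\end{Prop}

We will twice use that \emph{a non-zero linear differential operator with smooth coefficients has infinite rank on test functions}. This holds because there are infinitely many disjointly supported test functions with non-zero images.

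\begin{Lem}[Nonlocality]\label{lem:nonlocal}
Let $H$ be irreversible. There is an invariant pair $(\bar u,\bar m)$ for which $T\psi:=\bar h_\psi/\bar m$ has the following property. For every $N$ there are distinct points $x_1,\dots,x_N$ such that
\begin{equation}\label{eq:evaluation}
\psi\mapsto\big(\psi(x_j),T\psi(x_j)\big)_{j\le N}
\end{equation}
maps $C^\infty(\T^d)$ onto $\R^{2N}$.
\end{Lem}

\begin{proof}
\emph{Step 1. A drift that is not a gradient.} Suppose that $H_p(x,\nabla u)$ is the gradient of a function on $\T^d$ for every $u$. Differentiating in $u$ shows that $a\nabla\psi$ is a gradient for all $u$ and $\psi$. At a critical point of $\psi$, its Jacobian $aD^2\psi$ must be symmetric. Hence $a(x)$ commutes with all symmetric matrices, and $a(x)=\gamma(x)I$. Gradients have mean zero, so $\int\gamma\nabla\psi=0$ for all $\psi$, and $\gamma$ is constant. Any two points $(x,p)$ and $(x',p')$ with $x\ne x'$ lie on the graph of some $\nabla u$. Therefore $H_{pp}\equiv\gamma I$ for a single constant $\gamma$. Since $H_p(\cdot,0)$ is a gradient, $H$ is reversible, a contradiction. We may thus fix $\bar u$ such that $\bar b$ is not a gradient.

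\vspace{0.5em}
\emph{Step 2. Induction on $N$.} Suppose that \eqref{eq:evaluation} is onto for some $N\ge0$ points, with kernel $Z$, and that no further point can be added. Then for each $x$ the functionals $\psi(x)$ and $T\psi(x)$ are linearly dependent on $Z$. Thus $\psi\,T\psi'=\psi'\,T\psi$ for all $\psi,\psi'\in Z$.

Since $Z$ has finite codimension, its elements have only finitely many common zeros. Near any other point we obtain a smooth function $\theta$ such that $T\psi=-\theta\psi$ for all $\psi\in Z$. By \eqref{eq:linear-response}, the differential operator $\psi\mapsto\bar\cG^*(\bar m\theta\psi)-\bar A\psi$ has finite rank on that neighborhood, so it vanishes there. Its second-order and first-order coefficients give
$$
\bar a=\nu\theta I,\qquad\nu\nabla(\bar m\theta)+\bar m\theta\,\bar b=0 .
$$
Hence $\bar b=-\nu\nabla\log(\bar m\operatorname{tr}\bar a)$ outside a finite set, and by continuity everywhere. This contradicts Step 1.
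\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:response} for $d\ge2$]
The case $d=1$ is treated in Appendix \ref{app:1d}. Multiplying $m$ by a positive constant multiplies both sides of \eqref{eq:response} by that constant, so we need not normalize $m$.

\vspace{0.5em}
\emph{Step 1. Wells.} Take $(\bar u,\bar m)$ and $x_1,\dots,x_N$ from Lemma \ref{lem:nonlocal}. For $d<p<\infty$, the operator $T$ is bounded on $W^{1,p}\subset C(\T^d)$, and smooth functions that are constant near each $x_j$ are dense in $W^{1,p}$. Hence there are balls $B_j=B(x_j,r_0)$ with disjoint closures and a $2N$-dimensional space $Z_0$ of smooth functions, constant on each $B_j$, on which \eqref{eq:evaluation} is bijective.

Let $\chi$ be smooth and non-decreasing, with $\chi=-1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. For $r<r_0$ set
$$
u_r(x):=\bar u(x)+\sum_j\chi_r(|x-x_j|),\qquad\chi_r(s):=r^{-1}\chi(s/r).
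$$
Fix $x_*$ in $K:=\T^d\setminus\bigcup_jB_j$. Let $m_r>0$ solve $\cG_r^*m_r=0$ with $m_r(x_*)=\bar m(x_*)$, and let $\ell_j(s)$ be the average of $m_r$ over $\partial B(x_j,s)$. The field $\nu\nabla m_r+m_rb_r$ has zero flux through this sphere. Therefore $-\nu\ell_j'(s)$ is the average of $m_r$ times the outward radial component of $b_r$. By Assumption \ref{asm:H},
\begin{equation}\label{eq:spherical}
-\nu\ell_j'\ge(c_0\chi_r'-\|\bar b\|_\infty)\,\ell_j\quad\text{on }(0,r_0],\qquad\nu|\ell_j'|\le\|\bar b\|_\infty\,\ell_j\quad\text{on }[r,r_0].
\end{equation}

\emph{Step 2. The density away from the wells.} Let $\Omega:=\T^d\setminus\{x_1,\dots,x_N\}$. For any invariant pair,
\begin{equation}\label{eq:reversed}
m^{-1}\cG^*(m\zeta)=\nu\Delta\zeta+(2\nu\nabla\log m+b)\cdot\nabla\zeta .
\end{equation}
Since $d\ge2$, points are removable for bounded solutions of such an equation; a barrier is $\int_{|x-x_j|}^1s^{1-d}e^{Cs}\,\d s$. By the strong maximum principle,
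\begin{equation}\label{eq:Liouville}
\text{every bounded solution of $\bar\cG^*(\bar m\zeta)=0$ on $\Omega$ is constant.}
\end{equation}
The set $\Omega$ is connected. By Harnack's inequality and interior estimates, every sequence $r\downarrow0$ has a subsequence along which $m_r$ converges in $C^\infty_{\rm loc}(\Omega)$ to a positive solution $m_\infty$ of $\bar\cG^*m_\infty=0$. The spherical averages of $m_\infty$ around each $x_j$ are bounded by \eqref{eq:spherical}. The scale-invariant Harnack inequality on these spheres then shows that $m_\infty$ is bounded. By \eqref{eq:Liouville}, $m_\infty=\bar m$. Thus $m_r\to\bar m$ in $C^\infty_{\rm loc}(\Omega)$.

The first inequality in \eqref{eq:spherical} now gives $\ell_j(s)\ge ce^{c_0/(\nu r)}$ for $s\le r/2$. Hence
$$
M_j:=\int_{B_j}m_r\,\d x\longrightarrow\infty ,
$$
and the probability densities $m_r/M_j$ on $B_j$ concentrate at $x_j$.

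\vspace{0.5em}
\emph{Step 3. The relative response.} For $\psi\in Z_0$, let $\zeta_r$ solve
$$
\cG_r^*(m_r\zeta_r)=-A_r\psi,\qquad\zeta_r(x_*)=T\psi(x_*).
$$
The function $A_r\psi=\nabla\cdot(m_r\bar a\nabla\psi)$ vanishes on the balls $B_j$ and converges smoothly to $\bar A\psi$. By \eqref{eq:reversed}, $\zeta_r$ obeys the maximum principle in each $B_j$, so $\|\zeta_r\|_\infty=\max_K|\zeta_r|$.

If these norms were unbounded, a subsequence of $\zeta_r/\|\zeta_r\|_\infty$ would converge on $\Omega$ to a bounded solution of $\bar\cG^*(\bar m\zeta)=0$ with $\zeta(x_*)=0$ and $\max_K|\zeta|=1$. This contradicts \eqref{eq:Liouville}. So $\zeta_r$ is bounded, and \eqref{eq:Liouville} identifies every local limit on $\Omega$ as $T\psi$. The maximum principle on small balls around the points $x_j$ upgrades this to uniform convergence on $\T^d$. In particular,
$$
z_j(\psi):=\frac1{M_j}\int_{B_j}\zeta_r\,m_r\,\d x\longrightarrow T\psi(x_j).
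$$

\emph{Step 4. Conclusion.} For small $r$, the linear map $\psi\mapsto(\psi(x_j),z_j(\psi))_j$ is a bijection from $Z_0$ to $\R^{2N}$ with uniformly bounded inverse. Put $M:=\min_jM_j$. Given $\xi\in\R^N$ with $\sum_j\xi_j=0$, let $\psi\in Z_0$ satisfy
$$
\psi(x_j)=\xi_j,\qquad z_j(\psi)=M\xi_j/M_j .
$$
Then $\|\psi\|_{C^1}+\|\zeta_r\|_\infty\le C|\xi|$. Since $m_r$ is bounded on $K$,
$$
\int\zeta_rm_r=O(|\xi|),\qquad\int\psi\zeta_rm_r=M|\xi|^2+O(|\xi|^2),\qquad\|\psi\|_{A_r}^2=O(|\xi|^2).
$$
Finally, $h_\psi=m_r\big(\zeta_r-\int\zeta_rm_r/\int m_r\big)$, so $\la\psi,h_\psi\ra=(M+O(1))|\xi|^2$. As $M\to\infty$, inequality \eqref{eq:response} holds for small $r$.
\end{proof}

We restate the result in terms of $h=h_\psi$. On smooth mean-zero functions define
$$
\Theta:=-A^{-1}\cG^*,\qquad\omega(h,h'):=\la\Theta h,h'\ra-\la\Theta h',h\ra,
$$
so that $\Theta h_\psi=\psi$ modulo constants.

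\begin{Cor}\label{cor:E}
Let $H$ be irreversible, $\rho>0$, and $n\ge1$. There are an invariant pair $(u_\star,m_\star)$ and spaces $E\subset\widehat E$ of smooth mean-zero functions, of dimensions $n$ and $2n$, such that $\omega$ is non-degenerate on $\widehat E$, vanishes on $E\times E$, and
\begin{equation}\label{eq:E-positive}
\rho\la\Theta e,e\ra>\|\Theta e\|_A^2,\qquad e\in E\setminus\{0\}.
\end{equation}
\end{Cor}

\begin{proof}
Proposition \ref{prop:response} gives an invariant pair and independent functions $h_1,\dots,h_{2n}$ on whose span the inequality in \eqref{eq:E-positive} holds.

We claim that $\omega\ne0$. Otherwise $h(t):=e^{t\cG^*}h_1$ would satisfy
$$
\frac\d\dt\la\Theta h,h\ra=2\la\Theta h,\cG^*h\ra=2\|\Theta h\|_A^2\ge0 .
$$
This is impossible, since $\la\Theta h_1,h_1\ra>0$ and $h(t)\to0$ smoothly.

Now $\omega(A\phi,A\phi')=\la(A\cG-\cG^*A)\phi,\phi'\ra$ is given by a non-zero differential operator, so $\omega$ has infinite rank. Choose $h_1',\dots,h_{2n}'$ with $\det[\omega(h_i',h_j')]\ne0$. The polynomial $t\mapsto\det[\omega(h_i+th_i',h_j+th_j')]$ has non-zero leading coefficient. Hence, for small $t\ne0$, $\omega$ is non-degenerate on $\widehat E:=\operatorname{span}(h_i+th_i')$, and the strict inequality persists on this space. Take for $E$ any Lagrangian subspace of $\widehat E$.
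\end{proof}

\section{Construction of the potential}\label{sec:construction}

Fix the data of Theorem \ref{thm:main} and the objects of Corollary \ref{cor:E}. From now on, $\cG$, $A$, and $\Theta$ belong to $(u_\star,m_\star)$. The construction involves further parameters, which are chosen in this order:
\begin{equation}\label{eq:order}
\kappa\text{ large},\qquad\text{a cutoff }\sigma,\qquad\lambda\text{ large},\qquad R\text{ large},\qquad\delta,\eps>0\text{ small}.
\end{equation}
Constants $c_1,C_1$ depend on none of these parameters, and constants $c_2,C_2$ depend only on $\kappa$ and $\sigma$ among them. Their values may change from line to line. We write $o(1)$ for quantities that tend to zero as $(\delta,\eps)\to0$ with the earlier parameters fixed.

\subsection{Rescaling}

We look for a potential of the form
\begin{equation}\label{eq:potential}
\cF(\mu)=\big\la\rho u_\star-\nu\Delta u_\star+H(\cdot,\nabla u_\star),\mu\big\ra+\delta^2F\Big(\frac{\mu-m_\star}\delta\Big),\qquad F\in C^\infty(\HH^{-k}).
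\end{equation}
Define
\begin{align*}
N_\delta(x,p)&:=\int_0^1(1-s)\,H_{pp}(x,\nabla u_\star+s\delta p)\,p\cdot p\,\d s,\\
\cH_\delta(h,v)&:=-\la\cG v,h\ra+\la N_\delta(\cdot,\nabla v),m_\star+\delta h\ra,\\
\cV_\delta(h,v)&:=-D_v\cH_\delta(h,v)=\cG^*h+\nabla\cdot\big((m_\star+\delta h)\,\partial_pN_\delta(\cdot,\nabla v)\big).
\end{align*}
The function $N_\delta$ is convex in $p$, and $\frac{c_0}2|p|^2\le N_\delta\le\frac1{2c_0}|p|^2$. Substituting $u=u_\star+\delta v$ and $\mu=m_\star+\delta h$ turns \eqref{eq:MFG} into
\begin{equation}\label{eq:rescaled}
-\partial_tv+\rho v-\cG v+\delta N_\delta(\cdot,\nabla v)=DF(h),\qquad\partial_th=\cV_\delta(h,v).
\end{equation}
We read the first equation modulo bounded continuous functions of time, which can be absorbed into $u$ without changing $\nabla u$.

Since $k>d/2$, the maps $\cH_\delta$ and $\cV_\delta-\nu\Delta h$ are smooth in $(\delta,h,v)\in\R\times\HH^{-k}\times\HH^{k+2}$, with values in $\R$ and $\HH^{-k-1}$, respectively. All their derivatives are bounded on bounded sets. At $\delta=0$,
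$$
\cH_0(h,v)=-\la v,\cG^*h\ra+\tfrac12\|v\|_A^2,\qquad\cV_0(h,v)=\cG^*h+Av .
$$

\subsection{A convex model with an invariant plane}

Let $g(h,h'):=\la(-A)^{-1}h,h'\ra$. We identify $E$ with $\R^n$ through a $g$-orthonormal basis $e_1,\dots,e_n$. The projection $Ph:=\sum_jg(e_j,h)e_j$ is defined on every $\HH^r$, and we set $Q:=I-P$. For all $\phi$ we have $g(e_j,AQ^*\phi)=-\la\phi,Qe_j\ra=0$, so
\begin{equation}\label{eq:PAQ}
PAQ^*=0 .
\end{equation}
We always write $e=Ph$ and $w=Qh$, and we use
$$
\|h\|:=|h|_{-k},\qquad\|h\|_-:=|h|_{-k-1},\qquad[h]^2:=\lambda\|h\|^2+\lambda^2|h|_{-2k-1}^2,\qquad S:=(-\Delta)^{-k-1}.
$$
Note that $\la Sh,h\ra=\|h\|_-^2\le\|h\|^2$.

Consider the quadratic forms
$$
U^\circ(h):=\tfrac12\la\Theta e,e\ra+\la\Theta e,w\ra,\qquad G^\circ(h):=\rho U^\circ(h)+\cH_0(h,DU^\circ(h)).
$$
The operator $DU^\circ$ has finite rank and a smooth kernel, so both forms are continuous on every $\HH^r$. Since $\omega$ vanishes on $E\times E$, we have $DU^\circ(e)=\Theta e$. Hence $L^\circ:=\cG^*+A\,DU^\circ$ vanishes on $E$, and by \eqref{eq:E-positive},
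\begin{equation}\label{eq:G-positive}
G^\circ(e)=\tfrac12\big(\rho\la\Theta e,e\ra-\|\Theta e\|_A^2\big)\ge c_1|e|^2,\qquad e\in E .
\end{equation}

Next we add two confining terms. For $\kappa\ge1$, let $\varrho$ be a smooth convex function that vanishes on $(-\infty,1]$ and equals $\kappa(s-2)$ for $s\ge3$. Set $\Psi(e):=\int_0^{|e|}\varrho(s)\,\d s$. Then $\Psi$ and $|\nabla\Psi|^2$ are convex with bounded Hessians, and $\beta(e):=\nabla\Psi(e)-\kappa e$ is bounded together with its derivatives. Define
$$
U_0(h):=U^\circ(h)+\frac\lambda2\|w\|_-^2+\Psi(e),\qquad G_0(h):=\rho U_0(h)+\cH_0(h,DU_0(h)).
$$
We have $DU_0(h)=DU^\circ(h)+\lambda Q^*Sw+(-A)^{-1}\nabla\Psi(e)$. Write $z:=PL^\circ w$, so that $|z|\le C_1\|w\|_-$. Using \eqref{eq:PAQ} and expanding, we find
\begin{align}
\cV_0(h,DU_0(h))&=\big(z-\nabla\Psi(e)\big)+M_\lambda w,\label{eq:model-field}\\
G_0(h)&=q_\lambda(w)+G^\circ(h)+\rho\Psi(e)+\tfrac12|\nabla\Psi(e)|^2-\nabla\Psi(e)\cdot z,\label{eq:G0}
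\end{align}
where
$$
M_\lambda w:=QL^\circ w+\lambda AQ^*Sw\in\ker P,\qquad q_\lambda(w):=\lambda\Big(\frac\rho2\|w\|_-^2-\la Sw,QL^\circ w\ra\Big)+\frac{\lambda^2}2\|Q^*Sw\|_A^2 .
$$

\begin{Lem}\label{lem:normal}
For all large $\lambda$ and all $w\in\HH^{-k}\cap\ker P$,
$$
\la Sw,M_\lambda w\ra\le-\frac\nu2\|w\|^2,\qquad c_1[w]^2\le q_\lambda(w)\le C_1[w]^2 .
$$
\end{Lem}

\begin{proof}
The operator $S$ is an isometry from $\HH^{-2k-1}$ onto $\HH^1$, and $Q^*S$ differs from it by an operator of finite rank with smooth range. If $Q^*Sw=0$ and $Pw=0$, then $w$ is smooth and $\|w\|_-^2=\la Q^*Sw,w\ra=0$. Thus $Q^*S$ is injective on $\ker P$, and hence bounded below there. It follows that $\|Q^*Sw\|_A$ is equivalent to $|w|_{-2k-1}$ on $\ker P$.

The operator $QL^\circ-\nu\Delta$ is bounded from $\HH^{-k}$ to $\HH^{-k-1}$. Hence $|\la Sw,QL^\circ w\ra|\le C_1\|w\|^2$ and, by interpolation,
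$$
\la Sw,QL^\circ w\ra\le-\nu\|w\|^2+C_1\|w\|\|w\|_-\le-\frac\nu2\|w\|^2+C_1|w|_{-2k-1}^2 .
$$
Both claims follow, since $\la Sw,M_\lambda w\ra=\la Sw,QL^\circ w\ra-\lambda\|Q^*Sw\|_A^2$.
\end{proof}

The last term of \eqref{eq:G0} can spoil convexity when $z$ is large, so we truncate it. Let $\sigma:E\to E$ be smooth and compactly supported, with $\sigma(z)=z$ for $|z|\le r_\sigma$, where $0<r_\sigma\le1$. Define
\begin{align*}
\Gamma(h)&:=G^\circ(h)+\rho\Psi(e)+\tfrac12|\nabla\Psi(e)|^2-\kappa e\cdot z-\beta(e)\cdot\sigma(z),\\
F_0(h)&:=q_\lambda(w)+\Gamma(h).
\end{align*}
Then $\Gamma$ does not depend on $\lambda$, and $F_0=G_0$ wherever $|z|\le r_\sigma$.

\begin{Lem}\label{lem:F0}
If $\|\sigma\|_\infty$ is small and then $\lambda$ is large, the following hold for all $h,\xi\in\HH^{-k}$:
\begin{align}
D^2F_0(h)[\xi,\xi]&\ge c_2\|\xi\|^2,\label{eq:convex}\\
\la DF_0(h),h\ra&\ge\tfrac12\kappa^2|e|^2+c_1[w]^2-C_2(1+\|w\|^2),\label{eq:lower}\\
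|\la DF_0(h),\xi\ra|&\le C_1[w][\xi]+C_2(1+\|h\|)\|\xi\|.\label{eq:upper}
\end{align}
\end{Lem}

\begin{proof}
The Hessian of $\Gamma$ is bounded on $\HH^{-k}$ by $C_2$. A direction $\xi\in E$ does not change $z$. So by \eqref{eq:G-positive}, for small $\|\sigma\|_\infty$,
$$
D^2\Gamma(h)[\xi,\xi]\ge2G^\circ(\xi)-\|D^2\beta\|_\infty\|\sigma\|_\infty|\xi|^2\ge c_1|\xi|^2,\qquad\xi\in E.
$$
For general $\xi$ this gives $D^2\Gamma(h)[\xi,\xi]\ge c_1|P\xi|^2-C_2\|Q\xi\|^2$. Lemma \ref{lem:normal} then yields \eqref{eq:convex} for large $\lambda$.

Next, $\la D\Gamma(e),e\ra\ge\varrho(|e|)\varrho'(|e|)|e|\ge\kappa^2|e|(|e|-3)$, and the Hessian bound gives
$$
|\la D\Gamma(h),h\ra-\la D\Gamma(e),e\ra|\le C_2(1+\|h\|)\|w\| .
$$
Young's inequality and Lemma \ref{lem:normal} imply \eqref{eq:lower}. Finally, \eqref{eq:upper} follows from the Hessian bound, the Cauchy--Schwarz inequality for $q_\lambda$, and $[Q\xi]\le C_1[\xi]$.
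\end{proof}

\subsection{Bending the plane}

Extend $Y$ to a smooth, globally Lipschitz field on $E=\R^n$ with $y\cdot Y(y)<0$ for $|y|\ge1$. Set
$$
\Xi_\eps:=-\nabla\Psi+\eps Y,
$$
which equals $\eps Y$ on $\B$. By \eqref{eq:model-field}, the plane $E$ is invariant in the model and carries the field $\Xi_0$. Given $R$, fix a closed ball $\B'\subset E$, centered at $0$, whose interior contains $\B$ and the closure of $\{Ph:\|h\|\le2R\}$. The next lemma is proved in Appendix \ref{app:NM}. This is where the non-degeneracy of $\omega$ is used.

\begin{Lem}\label{lem:NM}
For $(\delta,\eps)$ near $0$ there are smooth maps $\iota:\B'\to\widehat E$, $\phi:\B'\to\HH^{k+2}$, and $J:\B'\to\R$ such that
\begin{equation}\label{eq:NM}
\cV_\delta(\iota,\phi)=D\iota\;\Xi_\eps,\qquad\la\phi,\partial_j\iota\ra=\partial_jJ,\quad j=1,\dots,n.
\end{equation}
As $(\delta,\eps)\to0$, they converge in $C^\infty(\B')$ to the restrictions of the identity, $DU_0$, and $U_0$, respectively.
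\end{Lem}

Since $P\iota$ is close to the identity, $\pi(h):=(P\iota)^{-1}(Ph)$ is defined for $\|h\|\le2R$. On this ball, with $y=\pi(h)$, set
$$
U(h):=U_0(h)+J(y)-U_0(\iota(y))+\big\la\phi(y)-DU_0(\iota(y)),\,h-\iota(y)\big\ra
$$
and
$$
G(h):=\rho U(h)+\cH_\delta(h,DU(h)),\qquad\cV(h):=\cV_\delta(h,DU(h)).
$$
When $U$ is differentiated at $h=\iota(y)$, the terms containing $D\pi$ cancel by the second identity in \eqref{eq:NM}. Therefore, whenever $\|\iota(y)\|<2R$,
\begin{equation}\label{eq:invariance}
DU(\iota(y))=\phi(y),\qquad\cV(\iota(y))=D\iota(y)\,\Xi_\eps(y).
\end{equation}
Moreover, $DU-DU_0=o(1)$ in $C^2$, as a map from $\{\|h\|\le2R\}$ to $\HH^{k+2}$. Hence $G-G_0=o(1)$ in $C^2$ on this ball, and
\begin{equation}\label{eq:field}
\cV(h)=\big(z-\nabla\Psi(e)\big)+M_\lambda w+\cR(h),\qquad\cR=o(1)\ \text{ in }C^1\big(\{\|h\|\le2R\};\HH^{-k-1}\big).
\end{equation}

Let $\vartheta$ be a smooth function of $\|h\|^2$ that equals $1$ for $\|h\|\le R$ and $0$ for $\|h\|\ge3R/2$. We define the potential $\cF$ by \eqref{eq:potential} with
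$$
F:=F_0+\vartheta\,(G-G_0).
$$
For small $(\delta,\eps)$, the estimates of Lemma \ref{lem:F0} hold for $F$ as well. In particular, $\cF$ is a strongly convex potential of class $k$. Also, $F=G$ on the open set
$$
\cO:=\{h\in\HH^{-k}:\|h\|<R,\ |z|<r_\sigma\}.
$$

Consider the closed-loop equation
\begin{equation}\label{eq:closed-loop}
\partial_th=\cV(h).
\end{equation}
It is a heat equation with a Lipschitz nonlinearity from $\HH^{-k}$ to $\HH^{-k-1}$. So it has a unique solution for as long as $\|h\|<2R$. The flow $m_\star+\delta h$ solves a linear Fokker--Planck equation with a regular drift, so it remains in $\cP(\T^d)$ if it starts there. In that case $h$ is continuous in $\HH^{2-k}$ and $C^1$ in $\HH^{-k}$, because $k-2>d/2$. This justifies the computations below.

\begin{Lem}[Verification]\label{lem:verification}
Let $h$ solve \eqref{eq:closed-loop} with $h_t\in\cO$ for all $t\ge0$ and $m_\star+\delta h_0\in\cP(\T^d)$. Then $m_\star+\delta h$ is an equilibrium for $\cF$.
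\end{Lem}

\begin{proof}
Let $v:=DU(h)$, which is bounded and $C^1$ in time with values in $\HH^{k+2}$. Differentiating the definition of $G$ and using $D_v\cH_\delta=-\cV_\delta$ gives
$$
DF(h)=DG(h)=\rho v+D_h\cH_\delta(h,v)-D^2U(h)\cV(h)=\rho v-\cG v+\delta N_\delta(\cdot,\nabla v)-\partial_tv .
$$
Together with \eqref{eq:closed-loop}, this is \eqref{eq:rescaled}.
\end{proof}

\section{Long-time behavior}\label{sec:long-time}

Fix any equilibrium of the game with potential $\cF$, and let $(v,h)$ be the corresponding solution of \eqref{eq:rescaled}. Initially, $h$ may be of size $1/\delta$. The first step brings it to a bounded region.

\begin{Prop}\label{prop:entrance}
With the parameters chosen as in \eqref{eq:order}, there is a constant $C_*$ with the following property: every equilibrium has a time $t_1$ at which
\begin{equation}\label{eq:entrance}
|e_{t_1}|^2+\lambda\|w_{t_1}\|^2\le C_* .
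\end{equation}
The constant $C_*$ is independent of $\lambda$, $R$, $\delta$, and $\eps$.
\end{Prop}

\begin{proof}
Write $N_t:=N_\delta(\cdot,\nabla v_t)\ge0$ and $\cD_t:=\int N_tm_\star\,\d x$, so that $\|\nabla v_t\|_{L^2}^2\le C_1\cD_t$. In this proof, a bar denotes the average over $t\in[0,T]$. All quantities below are bounded in time, so time shifts change averages by $O(1/T)$. The implied constants may depend on the equilibrium and on all parameters.

\vspace{0.5em}
\emph{Step 1. Duality.} By \eqref{eq:rescaled} and $\delta h=\mu-m_\star$,
$$
\frac\d\dt\la v,h\ra=\rho\la v,h\ra-\la DF(h),h\ra-\cD+\int\big(N_t-\partial_pN_\delta(\cdot,\nabla v)\cdot\nabla v\big)\,\d\mu_t .
$$
The last integrand is non-positive by convexity. Averaging and using \eqref{eq:lower},
\begin{equation}\label{eq:duality}
\overline\cD+\tfrac12\kappa^2\overline{|e|^2}+c_1\overline{[w]^2}\le\rho\,\overline{\la v,e\ra}+\rho\,\overline{\la v,w\ra}+C_2\big(1+\overline{\|w\|^2}\big)+O(1/T).
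\end{equation}
Since $E$ consists of smooth mean-zero functions, $\rho\la v,e\ra\le\frac14\cD+C_1|e|^2$.

\vspace{0.5em}
\emph{Step 2. The pairing with $w$.} The measure $w_t$ may be concentrated, so we smooth it with the semigroup. For $\tau\in(0,1]$, the first equation of \eqref{eq:rescaled} gives
$$
\la v_t,w_t\ra=e^{-\rho\tau}\la v_{t+\tau},e^{\tau\cG^*}w_t\ra+\int_0^\tau e^{-\rho s}\big\la DF(h_{t+s})-\delta N_{t+s},\,e^{s\cG^*}w_t\big\ra\,\d s .
$$
By parabolic smoothing, the first term is at most $C(\tau)\cD_{t+\tau}^{1/2}\|w_t\|$, where $C(\tau)$ is independent of the parameters \eqref{eq:order}.

Since $\mu_t$ is a probability measure,
$$
\delta w_t=\mu_t-m_\star-P(\mu_t-m_\star)\ge-C_1m_\star .
$$
The semigroup preserves this inequality. Hence $-\la\delta N_{t+s},e^{s\cG^*}w_t\ra\le C_1\cD_{t+s}$.

For $s\le1$, the semigroup is bounded in the norms $\|\cdot\|$ and $[\cdot]$, uniformly in $\lambda$. So by \eqref{eq:upper},
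$$
\la DF(h_{t+s}),e^{s\cG^*}w_t\ra\le C_1[w_{t+s}][w_t]+C_2(1+\|h_{t+s}\|)\|w_t\| .
$$
Averaging these three bounds and applying Young's inequality, we obtain
$$
\rho\,\overline{\la v,w\ra}\le\tfrac14\overline\cD+C_1\tau\big(\overline\cD+\overline{[w]^2}\big)+\overline{|e|^2}+\big(C_2+C_1C(\tau)^2\big)\big(1+\overline{\|w\|^2}\big)+O(1/T).
$$

\emph{Step 3. Absorption.} Insert this into \eqref{eq:duality}. Fix $\tau$ with $C_1\tau\le\frac12\min(1,c_1)$, and then $\kappa$ with $\kappa^2/2\ge C_1+2$. This leaves
$$
\overline{|e|^2}+\tfrac12c_1\overline{[w]^2}\le C_2\big(1+\overline{\|w\|^2}\big)+O(1/T).
$$
Since $[w]^2\ge\lambda\|w\|^2$, the term $\overline{\|w\|^2}$ is absorbed for large $\lambda$. Taking $T$ large gives the claim.
\end{proof}

\begin{Prop}\label{prop:trapped}
For all $t\ge t_1$, $h_t$ lies in $\cO$, solves \eqref{eq:closed-loop}, and satisfies $|e_t|\le\max(4,C_*^{1/2})$.
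\end{Prop}

\begin{proof}
It suffices to prove these properties for the solution of \eqref{eq:closed-loop} that starts from $h_{t_1}$. By Lemma \ref{lem:verification} and uniqueness of equilibria, that solution then coincides with $h$. We denote it by $h$ as well.

As long as $\|h\|\le R$, equation \eqref{eq:field} and Lemma \ref{lem:normal} give
$$
\frac12\frac\d\dt\|w\|_-^2\le-\frac\nu2\|w\|_-^2+o(1)\|w\|_-,\qquad\dot e=z-\nabla\Psi(e)+o(1).
$$
The first inequality preserves the bound $\|w\|_-\le(C_*/\lambda)^{1/2}$ from \eqref{eq:entrance}. For large $\lambda$, this implies $|z|<r_\sigma\le1$. Since $\nabla\Psi$ is radial and outward, with $|\nabla\Psi(e)|\ge2$ for $|e|\ge4$, the stated bound on $|e|$ is preserved too. Thus $\|h\|_-\le C_2$.

By \eqref{eq:field}, $\|\cV(h)-\nu\Delta h\|_-\le C_\lambda(1+\|h\|)$. Here $C_\lambda$ is independent of $R$ once $(\delta,\eps)$ is small. Using $\|h\|^2\le|h|_{1-k}\|h\|_-$, we get
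$$
\frac12\frac\d\dt\|h\|^2\le-\nu|h|_{1-k}^2+C_\lambda(1+\|h\|)|h|_{1-k}\le-\frac\nu2\|h\|^2+C_\lambda' .
$$
Together with \eqref{eq:entrance}, this gives $\|h\|\le R_0$ for some $R_0$ independent of $R$. If $R>R_0$, the solution is global and stays in $\cO$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\mu^y:=m_\star+\delta\iota(y)$ for $y\in\B$. For small $(\delta,\eps)$, this is an embedding into the smooth positive probability densities. For large $R$ we also have $\iota(\B)\subset\cO$, since $z=0$ on $E$. By \eqref{eq:invariance}, the curve $t\mapsto\iota(\varphi_{\eps t}(y))$ solves \eqref{eq:closed-loop}. Lemma \ref{lem:verification} proves (i).

We turn to (ii). Below, $C$ may depend on the equilibrium and on all parameters.

\vspace{0.5em}
\emph{Step 1. Convergence to the manifold.} For $t\ge t_1$, let $y_t:=\pi(h_t)$ and $\eta_t:=h_t-\iota(y_t)\in\ker P$. For large $R$, the bound on $|e_t|$ in Proposition \ref{prop:trapped} ensures $\|\iota(y_t)\|\le R$. The points $h$ and $\iota(y)$ have the same projection onto $E$. So by \eqref{eq:field},
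$$
Z:=\cV(h)-\cV(\iota(y))=PL^\circ\eta+M_\lambda\eta+Z',\qquad\|Z'\|_-\le o(1)\|\eta\| .
$$
Differentiating $P\iota(y)=Ph$ and using \eqref{eq:invariance}, we find
\begin{equation}\label{eq:coordinates}
\dot y=\Xi_\eps(y)+(PD\iota)^{-1}PZ,\qquad\dot\eta=QZ-QD\iota\,(PD\iota)^{-1}PZ .
\end{equation}
Here $QD\iota=o(1)$ and $|PZ|\le C_1\|\eta\|$. Lemma \ref{lem:normal} therefore gives
$$
\frac12\frac\d\dt\|\eta\|_-^2\le-\Big(\frac\nu2-o(1)\Big)\|\eta\|^2\le-\frac\nu4\|\eta\|_-^2 .
$$
Because $\mu_t$ is a probability measure, $\eta_t$ is bounded in $\HH^{1-k}$. By interpolation, $\|\eta_t\|\le Ce^{-\nu t/8}$.

\vspace{0.5em}
\emph{Step 2. Convergence to an orbit.} By \eqref{eq:coordinates}, $|\dot y-\Xi_\eps(y)|\le Ce^{-\nu t/8}$. There is $r_1<1$ such that $y\cdot\Xi_\eps(y)<0$ on the compact set $\{y\in\B':|y|\ge r_1\}$. Hence $|y_t|\le r_1$ for all large $t$, and from then on $\Xi_\eps(y_t)=\eps Y(y_t)$.

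Let $\Lambda$ be the Lipschitz constant of the extended field $Y$, and require $2\eps\Lambda\le\nu/16$. The derivative of $t\mapsto\varphi_{-\eps t}(y_t)$ is $O(e^{(\eps\Lambda-\nu/8)t})$. So this curve converges at the same rate to some $y_\infty\in\R^n$, and
$$
|y_t-\varphi_{\eps t}(y_\infty)|\le Ce^{(2\eps\Lambda-\nu/8)t}\le Ce^{-\nu t/16}.
$$
In particular, $y:=\varphi_{\eps t_0}(y_\infty)$ belongs to $\B$ for large $t_0$. Together with Step 1,
$$
\big|\mu_{t_0+t}-\mu^{\varphi_{\eps t}(y)}\big|_{-k}\le Ce^{-\nu t/16}.
$$
By \eqref{eq:BL}, this proves (ii) with $c=\nu/(16k)$.
\end{proof}

\section{Applications and the reversible case}\label{sec:applications}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
The stationary equilibria in Theorem \ref{thm:main} are exactly the measures $\mu^y$ with $Y(y)=0$. Indeed, by part (ii), a stationary equilibrium is the image of the limit of a convergent orbit, and such a limit is a zero of $Y$.

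For (i), take $n=2$ and $Y(y)=(1-4|y|^2)y+(-y_2,y_1)$. The origin is the only zero, and all other orbits approach the periodic orbit $|y|=1/2$.

For (ii), rescale the compact set $K$ into the interior of $\B$ and pick $y_0\in K$. Take $Y(y)=\theta(y)(y_0-y)$, where $\theta\ge0$ is smooth and vanishes exactly on $K$.

For (iii), embed the manifold in the interior of $\B$ for large $n$, and extend its vector field so that it equals $-y$ near $\partial\B$. The suspension of a hyperbolic toral automorphism has positive entropy.

For (iv), let $Y$ contain Bowen's attracting heteroclinic cycle between two saddles $y_1$ and $y_2$. Along orbits that spiral toward this cycle, the time averages of any continuous function with different values at $y_1$ and $y_2$ fail to converge \cite{Takens}. Apply this to $y\mapsto\int\theta\,\d\mu^y$, where $\theta\in C(\T^d)$ separates $\mu^{y_1}$ from $\mu^{y_2}$.
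\end{proof}

Finally, we record the consequence of \cite{Hofer} which shows that irreversibility cannot be dropped.

\begin{Prop}\label{prop:reversible}
Let $H$ be reversible and let $\cF$ be a strongly convex potential of class $k$. Then there is exactly one stationary equilibrium, and every equilibrium converges to it.
\end{Prop}

\begin{proof}
With $\gamma$ and $V$ as in \eqref{eq:reversible}, set $\tilde u:=\gamma u+V$. Then $(\tilde u,\mu)$ solves \eqref{eq:MFG} with Hamiltonian $\frac12|p|^2$ and coupling
$$
\gamma f(x,\mu)+\rho V-\nu\Delta V+\tfrac12|\nabla V|^2-\gamma H(x,0).
$$
This coupling is potential and monotone. Since $k>d/2+3$, it has the regularity required in \cite[Assumption 1.4]{Hofer}. By \cite[Theorem 1.1]{Hofer}, every weak limit point of an equilibrium is a stationary equilibrium. By \cite[Proposition 3.2]{Hofer}, there is at most one stationary equilibrium. Compactness of $\cP(\T^d)$ completes the proof.
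\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:response} in dimension one}\label{app:1d}

Points are not removable when $d=1$, but the equations can be integrated. As before, we do not normalize $m$.

\vspace{0.5em}
\emph{Step 1. Wells.} We choose $\bar u$ and a short open interval $I\subset\T$ according to two cases.
\begin{enumerate}[(a)]
\item If $H_{pp}$ is a constant $\gamma$, irreversibility means that $\int_\T H_p(x,0)\,\d x\ne0$. Take $\bar u=0$ and any $I$.
\item Otherwise, choose $\bar u$ such that $\bar a$ is not constant. By the maximum principle, $\bar\cG(1/\bar a)\not\equiv0$. Choose $I$ on which this function has no zero.
\end{enumerate}
Inside a compact interval $K\subset I$, choose $N$ disjoint triples of adjacent intervals $I_j^-,I_j^0,I_j^+$. Let $\chi\le0$ be smooth, supported in $\bigcup_jI_j^0$, and not identically zero on any $I_j^0$. For $\ell>0$ we choose $u\in C^\infty(\T)$ such that
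$$
b=H_p(x,u')=\bar b+\ell\chi'\qquad\text{on }I .
$$
In case (a), take $u=\ell\chi/\gamma$. In case (b), solve for $u'$ on $I$, and extend it to a smooth function on $\T$ with mean zero. Note that $a=\bar a$ on the intervals $I_j^\pm$.

\vspace{0.5em}
\emph{Step 2. The invariant density.} Let $\bar B$ be a primitive of $\bar b/\nu$, and set $B:=\bar B+\ell\chi/\nu$ and $q:=me^B$. Fix $x_*\in K$ and scale $m$ so that $q(x_*)=1$. Since $\nu m'+bm$ is constant,
$$
q(x)=1+J_\ell\int_{x_*}^xe^{B(s)}\,\d s\qquad\text{on }I
$$
for a constant $J_\ell$. We have $B\le\bar B$, with equality on $I\setminus K$. Positivity of $q$ near both ends of $I$ therefore gives $|J_\ell|\le C$ and $q\ge c|J_\ell|$ on $K$. Also $|q-1|\le C|J_\ell|$. Hence $c\le q\le C$ on $K$, uniformly in $\ell$. Along a sequence $\ell\uparrow\infty$, the constants $J_\ell$ converge, and $q$ converges uniformly on $K$ to some $q_\infty>0$. On each $I_j^\pm$, this limit is smooth and satisfies $\bar\cG q_\infty=0$.

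We claim that $\bar aq_\infty$ is non-constant on each $I_j^\pm$. In case (b), the contrary would give $\bar\cG(1/\bar a)=0$ there. In case (a), the formula for $q$ holds on all of $\R$, and
$$
q(x_*+2\pi)=\exp\Big(\frac1\nu\int_\T\bar b\,\d x\Big)\ne1 .
$$
Since $B\le\bar B$, the constants $J_\ell$ stay away from zero. So $q_\infty$ is strictly monotone on $I_j^\pm$, while $\bar a=\gamma$.

\vspace{0.5em}
\emph{Step 3. Test functions.} By the claim, the functions $1$ and $1/(\bar aq)$ are linearly independent on each $I_j^\pm$, uniformly for large $\ell$ in our sequence. So there are uniformly bounded smooth functions $\theta_j$, supported in the interiors of $I_j^-$ and $I_j^+$, with
$$
\int_{I_j^\mp}\theta_j\,\d x=\pm1,\qquad-\nu\int_{I_j^\mp}\frac{\theta_j}{\bar aq}\,\d x=\pm1 .
$$
Let $\eta_j$ and $\psi_j$ be the primitives of $\theta_j$ and $-\nu\theta_j/(\bar aq)$ that are supported in the $j$-th triple. Both equal $1$ on $I_j^0$. The function $h_j:=e^{-B}\eta_j$ satisfies
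$$
\nu h_j'+bh_j=\nu e^{-B}\theta_j=-ma\psi_j',
$$
so $\cG^*h_j+A\psi_j=0$. Moreover,
$$
\la\psi_j,h_j\ra=\int_{I_j^0}e^{-B}\,\d x+O(1)\longrightarrow\infty,\qquad\|\psi_j\|_A^2=O(1).
$$
If $\psi=\sum_j\xi_j\psi_j$ and $\sum_j\xi_j\int h_j=0$, then $h_\psi=\sum_j\xi_jh_j$. The supports are disjoint, so \eqref{eq:response} holds for all such $\psi\ne0$ when $\ell$ is large. These functions form a space of dimension at least $N-1$.\qed

\section{Proof of Lemma \ref{lem:NM}}\label{app:NM}

We use the Nash--Moser theorem in the following form \cite[Theorem III.1.1.3]{Hamilton}. \emph{A smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space is locally surjective if its derivative has a smooth tame family of right inverses.} Spaces of smooth functions on a closed ball are tame, and nonlinear differential operators are smooth tame maps \cite[Corollaries II.1.3.7 and II.2.2.7]{Hamilton}. To invert the derivative, we follow Nash \cite{Nash} and impose an orthogonality condition that makes the linearized equation algebraic.

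\vspace{0.5em}
\emph{Step 1. Eliminating $\phi$.} Let $(h,h')$ range over a bounded open subset of $\widehat E\times\widehat E$ that contains $\{(y,\Xi_0(y)):y\in\B'\}$. The map $A:\HH^{k+2}\to\HH^k$ is invertible. By the implicit function theorem, for small $|\delta|$ the equation $\cV_\delta(h,v)=h'$ has a solution $v=v_\delta(h,h')\in\HH^{k+2}$ that is smooth in $(\delta,h,h')$, with
$$
v_0(h,h')=\Theta h+A^{-1}h' .
$$
Let $p_\delta(h,h')\in\widehat E^*$ be the restriction of $\la v_\delta(h,h'),\cdot\ra$ to $\widehat E$. Write $\partial_\Xi$ for the derivative along $\Xi_\eps$. If we set $\phi:=v_\delta(\iota,\partial_\Xi\iota)$, then \eqref{eq:NM} reduces to
\begin{equation}\label{eq:reduced}
\mathcal T_j(\iota,J,\delta,\eps):=p_\delta(\iota,\partial_\Xi\iota)\cdot\partial_j\iota-\partial_jJ=0,\qquad j=1,\dots,n.
\end{equation}
For $y\in E$ we have $v_0(y,\Xi_0(y))=DU_0(y)$. So the base point $(\iota,J,\delta,\eps)=(\mathrm{id},U_0,0,0)$ solves \eqref{eq:reduced}.

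\vspace{0.5em}
\emph{Step 2. The linearized equation.} Let $p(y):=p_\delta(\iota,\partial_\Xi\iota)(y)$, and let $p_1,p_2$ be the partial derivatives of $p_\delta$ in its two arguments at this point. The derivative of $\mathcal T_j$ with respect to $(\iota,J)$ in a direction $(\xi,\varsigma)$ is
$$
(p_1\xi)\cdot\partial_j\iota+\alpha_j(\partial_\Xi\xi)+p\cdot\partial_j\xi-\partial_j\varsigma,\qquad\text{where }\alpha_j(\xi):=(p_2\xi)\cdot\partial_j\iota .
$$
Choose $\varsigma:=p\cdot\xi$ and impose $\alpha_j(\xi)\equiv0$ for all $j$. Then $\alpha_j(\partial_\Xi\xi)=-(\partial_\Xi\alpha_j)(\xi)$, and the derivative equals
$$
\ell_j(\xi):=(p_1\xi)\cdot\partial_j\iota-(\partial_\Xi\alpha_j)(\xi)-(\partial_jp)\cdot\xi .
$$
At each $y$, the $\alpha_j$ and $\ell_j$ are $2n$ linear forms on the $2n$-dimensional space $\widehat E$. They depend smoothly on $(y,\delta,\eps)$ and on the $2$-jet of $\iota$. At the base point,
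$$
\alpha_j(\xi)=-g(\xi,e_j),\qquad\ell_j(\xi)=\omega(\xi,e_j)+g(\partial_j\Xi_0,\xi).
$$
Suppose that all of them vanish at $\xi\in\widehat E$. Then $\xi$ is $g$-orthogonal to $E$. Since $\partial_j\Xi_0\in E$, it is also $\omega$-orthogonal to $E$. As $E$ is Lagrangian, $\xi\in E$, and so $\xi=0$. Thus the $2n$ forms are a basis of $\widehat E^*$ at every $y\in\B'$. This remains true for small $(\delta,\eps)$ and for $\iota$ close to the identity in $C^2$.

\vspace{0.5em}
\emph{Step 3. Conclusion.} Given a right-hand side $(r_j)_j$, solve $\alpha_j(\xi)=0$ and $\ell_j(\xi)=r_j$ pointwise, and set $\varsigma=p\cdot\xi$. This defines a family of right inverses of $D_{(\iota,J)}\mathcal T$. It is a nonlinear differential operator in its arguments, and hence smooth and tame.

Now consider the map $(\iota,J,\delta,\eps)\mapsto(\mathcal T,\delta,\eps)$. Its derivative is block triangular, so it has a smooth tame family of right inverses as well. By the Nash--Moser theorem, the image of every neighborhood of the base point contains $(0,\delta,\eps)$ for all small $(\delta,\eps)$. This gives solutions of \eqref{eq:reduced} that converge to $(\mathrm{id},U_0)$ in $C^\infty(\B')$. The convergence of $\phi$ follows from the smoothness of $v_\delta$.\qed

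\end{document}
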